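# One Spare Column: Alternating Minimization for Linear Meta-Learning with Unknown Rank and Adaptive Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization with gradient descent (AltMinGD) is a standard way to learn a representation shared by many few-shot tasks. Its guarantees for linear representations assume that the learned width $k$ equals the true rank $r$, that the tasks are fixed in advance, and that a warm start is available. They also need order $dr^2$ samples in dimension $d$. We show that all four requirements disappear once $k\ge r+1$. With one task per update and $m\ge k+2$ samples per task, AltMinGD converges geometrically to its noise floor from every initialization. This holds even if the tasks and the label noise are chosen in response to the iterates. For $2k\le m\le d$, it needs only $\widetilde O(dr)$ noiseless samples from incoherent tasks. Without any task diversity, its noiseless regret is within a factor $O(\log d)$ of optimal. The threshold on the width is sharp: for $k=r$ and every stepsize, an adaptive noiseless stream makes the regret infinite with positive probability.

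## 1 Introduction

Many applications supply a large number of prediction tasks, each with too few labels to be solved alone. Meta-representation learning pools these tasks to find a small set of features on which all of them are easy. A common training method, AltMinGD, fits a linear head for each task on the current features and then takes a gradient step on the features.

Thekumparampil, Jain, Netrapalli and Oh [1] analyzed AltMinGD for $t$ regression tasks with $m$ samples each, whose parameters lie in an $r$-dimensional subspace of $\mathbb R^d$. Their main theorem gives a nearly optimal error, provided that $m\gtrsim r^2+r\log t$, that $mt\gtrsim dr^2$, and that the initial point is accurate. They asked whether the $dr^2$ term is needed, whether $m$ can be independent of $t$ under large noise, and what happens for streaming tasks.

Their theorem also sets the width of the learned representation to exactly $r$, and it fixes the tasks before training. In practice the rank is unknown, and the next task may depend on the current model. A wider model cannot be handled by padding the true representation, since the smallest eigenvalue of the task diversity matrix would then be zero. We ask how the width affects AltMinGD, and find a sharp change between $k=r$ and $k=r+1$.

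**Contributions.** For every width $k>r$, we prove that streaming AltMinGD converges from every initialization, under adaptively chosen tasks and noise (Theorem 1). In the setting of [1], this lowers the total sample requirement from $\kappa\mu dr^2$ to $\mu dr$ at moderate noise, where $\kappa$ is the condition number and $\mu$ the incoherence. It lowers the per-task requirement to $2r+4$ at every noise level. It also improves the squared error by a factor $\max\{\kappa,\mu\}$, up to logarithms (Corollary 2).

We then drop task diversity. One spare column bounds the expected regret on every stream, and a second gives exponential tails (Theorem 3). With no spare column, both the convergence bound and the regret bound are false (Theorem 4).

The proofs use the error in the fitted head. This error is rotation invariant, and it perturbs the volume of the projection of the true subspace onto the learned one. The volume is multiplied by the length of a vector with $k-r+1$ coordinates. The logarithm of length is subharmonic in dimension two and above, but not in dimension one. So with a spare column, this perturbation cannot decrease the expected log-volume, however close the iterate is to a saddle point.

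**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $A^\dagger$ the pseudoinverse. The letters $c,C$ denote positive universal constants whose values may change. $\widetilde O$ and $\widetilde\Omega$ hide logarithms.

### 1.1 Related work

**Linear representation learning.** Tripuraneni, Jin and Jordan [2] gave a method-of-moments estimator and a lower bound. Alternating methods were analyzed in [1, 3] and, under the name low-rank column-wise sensing, in [4, 5, 6]. These analyses use $k=r$, a spectral start, and at least order $dr^2$ samples. Niu et al. [7] and Cai, Chakraborty and Kpotufe [8] obtained sharp or nearly sharp rates for spectral estimators with known rank. Ding, Du and Fang [9] analyzed gradient descent from a random start, under a per-task isometry that forces $m\ge d$. Yüksel, Boursier and Flammarion [10] showed that first-order ANIL tolerates excess width in the limit of infinitely many tasks.

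**Streaming subspace estimation.** With one task per update, AltMinGD is GROUSE [11] with a different stepsize rule. The determinant of the overlap with the true subspace was used to analyze GROUSE by Zhang and Balzano [12], and a related determinant appears in De Sa, Olukotun and Ré [13]. Our potential is a regularized logarithm of that determinant, and Lemma A.2 extends the one-step calculation of [12] to $k>r$. For compressed data, [12] identifies the error in the head as the obstacle to a global guarantee. Our mean-value argument removes this obstacle when $k>r$.

**Oversampling.** Extra columns are a classical way to improve the random start of a power method [14, 15]. Here they act at every step, and the start can be arbitrary.

## 2 Problem Formulation: Meta-learning from a Stream of Tasks

Fix $U^*\in\mathbb R^{d\times r}$ with orthonormal columns. Let $\mathcal F_{i-1}$ contain the initialization and everything generated in the first $i-1$ rounds.

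**Assumptions 1.** *In round $i$, the environment draws a task $v_i^*\in\mathbb R^r$ and a noise vector $\varepsilon_i\in\mathbb R^m$ from a law that may depend on $\mathcal F_{i-1}$. Then $X_i\in\mathbb R^{m\times d}$ is drawn with i.i.d. $\mathcal N(0,1)$ entries, independently of everything so far. The learner sees $X_i$ and*
$$y_i=X_iU^*v_i^*+\varepsilon_i .$$
*Almost surely,*
$$\|v_i^*\|\le B,\qquad \mathbb E[\|v_i^*\|^2\mid\mathcal F_{i-1}]\le\bar B^2,\qquad \mathbb E[\|\varepsilon_i\|^4\mid\mathcal F_{i-1},v_i^*]\le2m^2\sigma^4 .$$

The noise may be biased, and it may be dependent across samples. Independent $\mathcal N(0,\sigma^2)$ noise is a special case. To recover all of $U^*$, every direction must be used by some tasks.

**Assumptions 2.** *For some $\lambda>0$ and all $i$, $\ \mathbb E[v_i^*v_i^{*\top}\mid\mathcal F_{i-1}]\succeq\lambda I_r$.*

In the *fixed-list model* of [1], the vectors $v_1^*,\dots,v_t^*$ are deterministic and the noise is i.i.d. $\mathcal N(0,\sigma^2)$. Let $\lambda_1^*\ge\lambda_r^*>0$ be the extreme eigenvalues of $\frac rt\sum_iv_i^*v_i^{*\top}$, and suppose $\max_i\|v_i^*\|^2\le\mu\lambda_r^*$. We write
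$$\kappa=\lambda_1^*/\lambda_r^*,\qquad \bar\mu=\min\{\mu,\kappa\},\qquad \rho=\sigma^2/\lambda_r^* .$$

For $U\in\mathbb R^{d\times k}$ with orthonormal columns and $r\le k<d$, the error is
$$\Delta(U)=\|(I-UU^\top)U^*\|_F^2\in[0,r].$$
When $k=r$, $\sqrt{\Delta(U)/r}$ is exactly the error measured in [1].

## 3 Alternating minimization

We use the updates of [1] with width $k$ and one task per step. The head and the gradient are computed from the same $m$ samples. Put $n=m-k$.

---
**Algorithm 1** Streaming AltMinGD

**Required:** width $k$, stepsize $\eta$, and $U_0\in\mathbb R^{d\times k}$ with orthonormal columns.

For $i=1,\dots,T$:

1. $v_i\leftarrow\arg\min_{v\in\mathbb R^k}\|y_i-X_iU_{i-1}v\|^2$
2. $g_i\leftarrow\frac1nX_i^\top(y_i-X_iU_{i-1}v_i)$
3. $U_i\leftarrow\mathrm{QR}(U_{i-1}+\eta\,g_iv_i^\top)$

Return $U_T$.

---

**Run-time and memory usage:** A step takes $O(mdk)$ time. Only $O(dk)$ numbers are kept between steps, and each task is read once.

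### 3.1 Column pruning

If $r$ is known and an output with exactly $r$ columns is wanted, freeze $U=U_T$ and fit heads $v_i$ on $T$ further tasks. Let $W\in\mathbb R^{k\times r}$ hold the top $r$ eigenvectors of $\frac1T\sum_iv_iv_i^\top$, and return $\widehat U=UW$.

## 4 Statistical guarantees for Alternating Minimization with spare columns

The admissible stepsize and the noise floor are governed by
$$L=\Big(1+\frac dn\Big)\Big(B^2+\frac kn(B^2+\sigma^2)\Big),\qquad N=\frac{d\sigma^2}{n}\Big(\bar B^2+\frac{k\sigma^2}{n}\Big).$$

***Diverse tasks:*** Our main result places no condition on the starting point.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $k\ge r+1$, $m\ge k+2$ and $0<\eta\le c/L$. Put $\ell=C\log(m/(\eta\lambda))$. Then for every $U_0$ and every $T$,*
$$\mathbb E\,\Delta(U_T)\le2r\ell\exp\Big(-\frac{\eta\lambda T}{4\ell}\Big)+\frac{C\ell\,\eta N}{\lambda}.$$

**Remark 1 (Initialization):** $U_0$ may be orthogonal to $U^*$. Since the stepsize is constant, the bound also restarts by itself if $U^*$ is replaced by another subspace during training.

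**Remark 2 (Cost of excess width):** Suppose $m\ge2k$. Up to constants, $k$ then enters $L$ and $N$ only through $k\sigma^2/m$. For $\sigma=0$ and $B^2/\lambda=O(r)$, expected error $\delta$ is reached with $\widetilde O((d+m)r\log(1/\delta))$ samples at every such width.

**Corollary 2 (Fixed-list model).** *Let $t$ be even, $k\ge r+1$, $m\ge k+2$ and $\delta\in(0,1)$. Put $\Gamma=C\log(mt)\log(mt/\delta)$ and*
$$t_0=r\Big(1+\frac dn\Big)\Big(\mu+\frac kn(\mu+\rho)\Big),\qquad \mathcal E=\frac{dr}{nt}\Big(\bar\mu\rho+\frac{k\rho^2}{n}\Big).$$
*Suppose $t\ge C\Gamma t_0$. Shuffle the tasks and run Algorithm 1 on the first $T=t/2$, from any fixed $U_0$, with $\eta=8\Gamma r/(\lambda_r^*t)$. Then*
$$\mathbb E\,\Delta(U_T)/r\le\delta+C\Gamma\log(mt)\,\mathcal E .$$
*If $m\ge k+4$, pruning on the remaining tasks gives $\widehat U\in\mathbb R^{d\times r}$ with*
$$\mathbb E\,\Delta(\widehat U)/r\le C\Big(1+\frac{\kappa k\,t_0}{d\,t}\Big)\big(\delta+\Gamma\log(mt)\,\mathcal E\big).$$

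**Remark 3 (Samples per task):** Take $k=r+1$ and $m\ge2r+4$. The condition on $t$ becomes
$$mt\ge\widetilde\Omega\big((d+m)\,r\,(\mu+r\rho/m)\big),$$
and $\mathcal E$ has order $\bar\mu\rho\frac{dr}{mt}+\rho^2\frac{dr^2}{m^2t}$. Thus the $dr^2$ term of [1] is unnecessary. Moreover, $m$ can stay fixed as $t\to\infty$ at any noise level.

**Remark 4 (Near-optimality):** For bounded $\kappa$, the first term of $\mathcal E$ matches the lower bound in [1, Corollary 2]. The second term matters only when $m\lesssim r\rho$. It has the same form as a term that [7] proves necessary in spectral norm.

***Arbitrary tasks:*** Without Assumptions 2, $U^*$ need not be identifiable. We then measure the part of each task that the current representation misses:
$$\mathrm{Reg}_T=\sum_{i\le T}\min_{v}\|U_{i-1}v-U^*v_i^*\|^2 .$$
Each summand is the excess prediction risk of the best head for that task.

**Theorem 3.** *Let Assumptions 1 hold with $\bar B=B$. Let $m\ge k+2$ and $0<\eta\le c/L$, and draw $U_0$ uniformly at random.*

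*(a) If $k\ge r+1$, then $\mathbb E\,\mathrm{Reg}_T\le C\big(\eta^{-1}r\log d+\eta NT\big)$ for all $T$.*

*(b) If $k\ge r+2$, then with probability at least $1-\delta$, simultaneously for all $T$,*
$$\mathrm{Reg}_T\le C\big(\eta^{-1}(r\log d+\log(1/\delta))+\eta NT\big).$$

**Remark 5 (Noiseless streams):** For $\sigma=0$, $m\ge2k$ and $\eta=c/L$, the expected regret over an infinite stream is $O(B^2r(1+d/m)\log d)$. Every learner of width $k\le d/4$ has worst-case expected regret at least $B^2r(1+d/m)/12$ (Section C.2).

***No spare column:*** The condition $k\ge r+1$ cannot be removed from either theorem.

**Theorem 4.** *Let $k=r<d$, $m\ge r+2$, $\sigma=0$ and $B=1$, and fix any $\eta>0$.*

*(a) For uniformly random $U_0$, some stream satisfying Assumptions 1 has $\mathrm{Reg}_\infty=\infty$ with positive probability.*

*(b) There is $c'=c'(d,m,r,\eta)>0$ such that, for every $\lambda\le c'$, some stream satisfying Assumptions 1 and 2 has the following property. If $U^{*\top}U_0$ is singular, then $\mathbb E\,\Delta(U_T)\ge1/4$ for all $T\le c'\lambda^{-5/4}$.*

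With one more column and a fixed admissible stepsize, Theorem 1 needs only $\widetilde O(\lambda^{-1})$ rounds. The four results are proved in Appendices A to D.

### 4.1 Sample complexity comparison

Theorem 1 of [1] assumes
$$m\ge\widetilde\Omega(r^2+r\log t+\kappa\rho r^2\log t),\qquad t\ge\widetilde\Omega(\kappa\mu^2r^3),\qquad mt\ge\widetilde\Omega(\kappa\mu dr^2+\kappa^3\mu\rho\,dr^2),$$
together with $\sqrt{\Delta(U_0)}\le\widetilde O(1/\kappa)$. It concludes that $\Delta/r\le\widetilde O(\kappa\mu\rho\,dr/(mt))$ with high probability.

For $k=r+1$, these hypotheses imply $n\ge m/2$, $k(1+\rho)/n=O(1)$ and $t\ge\widetilde\Omega(\kappa t_0)$. Corollary 2 therefore applies whenever that theorem does. It returns $r$ columns with $\mathbb E\Delta/r\le\delta+\widetilde O(\bar\mu\rho\,dr/(mt))$.

Table 1: Sufficient sample sizes for subspace error $\alpha$, with $\kappa,\mu=O(1)$, $m\le d$, and most logarithms omitted. The results of [6, 7] are in spectral norm. The total for [6] takes $t\asymp d$, and [7] takes $\rho\asymp1$.

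| Analysis | Start | Per task $m$ | Total $mt$ |
|---|---|---|---|
| AltMinGD [1] | warm | $r^2+(r+\rho r^2)\log t$ | $(1+\rho)dr^2+\rho dr/\alpha^2$ |
| AltMinGD-S [1] | warm | $r^2+\rho r^2\log t$ | $(1+\rho)dr^2+\rho dr/\alpha^2$ |
| AltGDmin [6] | spectral | $(r+\log t)(1+\rho/\alpha^2)$ | $(1+\rho/\alpha^2)dr^2$ |
| Spectral estimator [7] | none | $2$ | $(1+r/m)dr/\alpha^2$ |
| Corollary 2, $k=r+1$ | arbitrary | $2r+4$ | $dr+(\rho+\rho^2r/m)dr/\alpha^2$ |

At constant noise, the estimators of [8] avoid our factor $\bar\mu$. However, their least-squares estimator needs $m\gtrsim d$, and the moment estimators of [7, 8] do not become exact as $\sigma\to0$. None of [1, 6, 7, 8] covers adaptively chosen tasks.

## 5 Conclusion

One column beyond the true rank is necessary and sufficient for streaming AltMinGD to have bounded expected regret on all noiseless streams. The same column gives convergence from every initialization, with a sample size linear in $dr$.

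The analysis has four limitations: (i) the features are Gaussian and the representation is linear; (ii) each update uses a single task; (iii) the estimation bounds hold in expectation, whereas that of [1] holds with high probability; and (iv) Theorem 4 uses adaptive streams, so it does not rule out fast convergence at $k=r$ on a shuffled list. Extending the mean-value argument to ridge heads, which permit $k>m$, is a natural next step.

# Appendix

## A Analysis of AltMinGD (Algorithm 1)

### A.1 Proof of Theorem 1

We bound the change of a potential in one round, and then unroll the recursion.

**Preliminaries:** Fix the past, the current iterate $U$, and the current task $v^*$. Until stated otherwise, expectations are over $(X,\varepsilon)$. Let $U^+$ be the next iterate, and put
$$P^\perp=I-UU^\top,\quad Q=U^{*\top}U,\quad S=QQ^\top,\quad a=Q^\top v^*,\quad b=P^\perp U^*v^*,\quad h=v-a .$$
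Let $1\ge s_1\ge\dots\ge s_r\ge0$ be the eigenvalues of $S$. Then
$$\Delta=\operatorname{tr}(I-S),\qquad U^{*\top}b=(I-S)v^*,\qquad \|b\|^2=v^{*\top}(I-S)v^* .$$
For $\omega\in[0,1/2]$, define the potential
$$\Phi(U)=\sum_{j=1}^r\log\frac{1+\omega}{s_j+\omega}\ \ge0 .$$
Each summand is convex in $s_j$. Comparing it with its tangent at $1$ and its chord over $[0,1]$ gives, for $\omega>0$,
$$\Delta/2\le\Phi\le\Delta\log(1+1/\omega).\tag{1}$$

**Update on $v$:** Let $A=XU$ and $\mathcal A=(A,\varepsilon)$. Let $N(v^*)$ denote $N$ with $\bar B$ replaced by $\|v^*\|$.

**Lemma A.1.** *Suppose $n\ge2$.*

*(a) $U^\top g=0$, and the law of $h$ given $(g,\|h\|)$ is rotation invariant.*

*(b) Given $\mathcal A$, the entries of $g$ are polynomials of degree at most two in Gaussian variables, with $\mathbb E[g\mid\mathcal A]=b$ and $\mathbb E[gg^\top\mid\mathcal A]\succeq\|b\|^2P^\perp/n$. Given $\mathcal A$, the vector $h$ is independent of $g$ and has law $\mathcal N(A^\dagger\varepsilon,\|b\|^2(A^\top A)^{-1})$.*

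*(c) $\Xi:=\mathbb E\big[\|g\|^2(\|v^*\|^2+\|h\|^2)\big]\le C\big(L\|b\|^2+N(v^*)\big)$.*

This is proved in Section A.2.

**Update on $U$:** Suppose $S+\omega I\succ0$. Let $P_0$ be the projector onto $\ker Q$, and put
$$R=(S+\omega I)^{-1},\qquad \gamma=\eta U^{*\top}g,\qquad z=Q^\top R\gamma,\qquad Y=z^\top a,$$
$$J=(1+Y+z^\top h)^2+\gamma^\top R\gamma\,\|P_0h\|^2,\qquad \beta=v^{*\top}(I-S)RSv^*\ge0 .$$

**Lemma A.2.** *For every $k\ge r$,*
$$\Phi(U^+)-\Phi(U)\le-\log J+\log(1+\eta^2\|g\|^2\|v\|^2).$$

**Lemma A.3 (Spare column).** *Suppose $k\ge r+1$.*

*(a) $\mathbb E\log J\ge2\eta\beta-C\eta^2\Xi$.*

*(b) If $s_r<\omega$ and $b\ne0$, then $\mathbb E\log J\ge\log\frac{\eta^2\|b\|^4}{\omega m^2}-C_1$, for a universal $C_1\ge0$.*

Both are proved in Section A.3.

**Combining the updates:** We have $\|v\|^2\le2(\|v^*\|^2+\|h\|^2)$, so the last term in Lemma A.2 has mean at most $2\eta^2\Xi$. For $\eta\le c/L$ with $c$ small, Lemmas A.1(c) and A.3(a) give
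$$\mathbb E\Phi(U^+)-\Phi(U)\le-2\eta\beta+\tfrac12\eta\|b\|^2+C\eta^2N(v^*).\tag{2}$$
Note that $\eta\lambda\le\eta B^2\le1$. Choose $\omega=e^{-C_1-1}\big(\eta\lambda/(8m)\big)^2$, so that $1\le\log(1+1/\omega)\le\ell$. We claim that
$$\mathbb E\Phi(U^+)-\Phi(U)\le-\tfrac12\eta\|b\|^2+\tfrac14\eta\lambda\Delta+C\eta^2N(v^*).\tag{3}$$
There are three cases.

- If $s_r\ge\omega$, then $RS\succeq I/2$. Hence $\beta\ge\|b\|^2/2$, and (2) gives (3).
- If $s_r<\omega$ and $\|b\|^2<\lambda/8$, then $\Delta\ge1/2$. Hence $\eta\|b\|^2\le\eta\lambda\Delta/4$, and (2) gives (3) because $\beta\ge0$.
- If $s_r<\omega$ and $\|b\|^2\ge\lambda/8$, then Lemma A.3(b) gives $\mathbb E\log J\ge1\ge\eta\|b\|^2$. Lemmas A.2 and A.1(c) then give (3).

Now average over $v^*$ given the past. By Assumptions 2, the mean of $\|b\|^2$ is at least $\lambda\Delta$. By (1), $\Delta\ge\Phi/\ell$. Therefore
$$\mathbb E[\Phi(U_i)\mid\mathcal F_{i-1}]\le\Big(1-\frac{\eta\lambda}{4\ell}\Big)\Phi(U_{i-1})+C\eta^2N .$$
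Unrolling from $\Phi(U_0)\le r\ell$ and using $\Delta\le2\Phi$ proves the theorem. ∎

### A.2 Analysis of update on $v$

*Proof of Lemma A.1.* The variables $A$, $Z=XP^\perp$ and $\varepsilon$ are independent. Put $\xi=Zb+\varepsilon$ and $\Pi=I-AA^\dagger$. Almost surely $\Pi$ is a projector of rank $n$. Since $y=Aa+\xi$ and $A^\top\Pi=0$,
$$h=A^\dagger\xi,\qquad g=Z^\top\Pi\xi/n .$$
In particular $U^\top g=0$. For orthogonal $O$, replacing $A$ by $AO$ preserves the joint law, leaves $g$ unchanged, and maps $h$ to $O^\top h$. This proves (a).

Condition on $\mathcal A$. Then $g$ depends only on $\Pi Z$ and $h$ only on $(I-\Pi)Z$, so they are independent. The law of $h$ follows from $Zb\sim\mathcal N(0,\|b\|^2I_m)$. In an orthonormal basis of the range of $\Pi$,
$$g=\frac1n\sum_{j=1}^nx_j(x_j^\top b+\tilde\varepsilon_j),\qquad x_j\overset{\text{iid}}\sim\mathcal N(0,P^\perp),\qquad\sum_j\tilde\varepsilon_j^2=\|\Pi\varepsilon\|^2 .\tag{4}$$
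The $j$-th summand has mean $b$ and covariance $(\|b\|^2+\tilde\varepsilon_j^2)P^\perp+bb^\top$. This proves (b), and also gives
$$\mathbb E[\|g\|^2\mid\mathcal A]\le\|b\|^2+\frac dn\Big(\|b\|^2+\frac{\|\Pi\varepsilon\|^2}{n}\Big).$$

Write $A=F(A^\top A)^{1/2}$. The frame $F$ is uniformly distributed and independent of $A^\top A$, and $\Pi=I-FF^\top$. The inverse Wishart mean is $\mathbb E(A^\top A)^{-1}=I/(n-1)$. Hence
$$\mathbb E[\|h\|^2\mid F,\varepsilon]=\frac{k\|b\|^2+\|F^\top\varepsilon\|^2}{n-1}.$$
Put $\varsigma^2=\|\varepsilon\|^2/m$. Given $\varepsilon$, the variables $\|\Pi\varepsilon\|^2$ and $\|F^\top\varepsilon\|^2$ have means $n\varsigma^2$ and $k\varsigma^2$. Their sum is constant, so their covariance is nonpositive. Thus
$$\Xi\le\mathbb E\Big[\Big(\|b\|^2+\frac dn(\|b\|^2+\varsigma^2)\Big)\Big(\|v^*\|^2+\frac{2k}n(\|b\|^2+\varsigma^2)\Big)\Big].$$
Expanding, with $\|b\|\le\|v^*\|\le B$ and $\mathbb E\varsigma^4\le2\sigma^4$, gives (c). ∎

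### A.3 Analysis of update on $U$

*Proof of Lemma A.2.* Since $U^\top g=0$, the matrix $U+\eta gv^\top$ has Gram matrix $M=I+\eta^2\|g\|^2vv^\top\succeq I$. With $\tilde Q=Q+\gamma v^\top$, we therefore have
$$S^+=\tilde QM^{-1}\tilde Q^\top.\tag{5}$$
For $\omega>0$, Sylvester's determinant identity gives
$$\det(S^++\omega I)=\omega^{r-k}\,\frac{\det(\omega M+\tilde Q^\top\tilde Q)}{\det M}\ge\frac{\det(\tilde Q\tilde Q^\top+\omega I)}{\det M}.$$
The inequality between the outer terms extends to $\omega=0$ by continuity. Also $\det M=1+\eta^2\|g\|^2\|v\|^2$.

Next, $\tilde Q\tilde Q^\top=S+\gamma(Qv)^\top+(Qv)\gamma^\top+\|v\|^2\gamma\gamma^\top$. The determinant lemma for this rank-two update yields
$$\frac{\det(\tilde Q\tilde Q^\top+\omega I)}{\det(S+\omega I)}=(1+z^\top v)^2+\gamma^\top R\gamma\cdot v^\top(I-Q^\top RQ)v .$$
The matrix $Q^\top RQ$ has eigenvalues in $[0,1]$ and vanishes on $\ker Q$, so $I-Q^\top RQ\succeq P_0$. Finally $P_0v=P_0h$, because $a$ lies in the row space of $Q$. Hence the ratio is at least $J$. ∎

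*Proof of Lemma A.3.* Since $k>r$, there is a unit vector $e\in\ker Q$.

(a) We have $z\perp\ker Q$ and $\|z\|^2=\gamma^\top RSR\gamma\le\gamma^\top R\gamma$. In complex notation,
$$J\ge\big|\,1+Y+z^\top h+\mathrm i\,\|z\|\,e^\top h\,\big|^2 .$$
Condition on $g$, which fixes $z$ and $Y$. By Lemma A.1(a), the law of $z^\top h+\mathrm i\|z\|e^\top h$ is invariant under rotations of the complex plane. The mean of $\log|\cdot|$ over a circle with center $x$ and radius $u$ is $\log\max\{|x|,u\}$. Therefore
$$\mathbb E[\log J\mid g]\ge2\log|1+Y| .$$
Now $Y=\eta\,g^\top U^*RSv^*$, so $|Y|\le\eta\|g\|\|v^*\|$. Given $\mathcal A$, $Y$ is a Gaussian polynomial of degree at most two with mean $\eta\beta\ge0$. Lemma E.1(b) gives the claim.

(b) Let $w$ be a unit eigenvector of $S$ for $s_r$. Then
$$J\ge\frac{\eta^2}{2\omega}\,(g^\top U^*w)^2\,(e^\top h)^2 .$$
By Lemma A.1(b), given $\mathcal A$, the second moment of $g^\top U^*w$ is at least $\|b\|^2(1-s_r)/n\ge\|b\|^2/(2m)$. That of $e^\top h$ is at least $\|b\|^2e^\top(A^\top A)^{-1}e\ge\|b\|^2/\|Ae\|^2$. Apply Lemma E.1(a) to both factors, and use $\mathbb E\log\|Ae\|^2\le\log m$. ∎

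## B Proof of Corollary 2

### B.1 Analysis of shuffling

Set $\lambda=\lambda_r^*/(4r)$, $B^2=\mu\lambda_r^*$ and $\bar B^2=2\bar\mu\lambda_r^*$. The average of $\|v_i^*\|^2$ over the list is at most $\bar\mu\lambda_r^*$.

Let $\mathcal G$ be the event that the last $T$ shuffled tasks satisfy $\sum v_i^*v_i^{*\top}\succeq t\lambda I$. By Lemma E.2, $r\le t$ and $t\ge C\Gamma\mu r$,
$$\mathbb P(\mathcal G^c)\le re^{-t/(16\mu r)}\le\delta/2 .$$

Call round $i\le T$ *good* if the tasks unused before that round satisfy $\sum v_j^*v_j^{*\top}\succeq t\lambda I$. This is determined by the past. In a good round, the next task is uniform among between $t/2$ and $t$ unused tasks, so the conditions of Assumptions 1 and 2 hold.

From the first bad round onward, replace the stream by uniform draws from the whole list, with fresh data. The modified stream satisfies both assumptions, and it equals the real stream on $\mathcal G$. Our parameters give
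$$\eta\lambda T=\Gamma,\qquad L/\lambda=4t_0,\qquad \ell\le C\log(mt),\qquad \frac{N}{\lambda^2Tr}\le C\mathcal E .$$
In particular $\eta\le c/L$. For a large enough constant in $\Gamma$, Theorem 1 yields
$$\mathbb E[\Delta(U_T)\mathbf 1_{\mathcal G}]/r\le\delta/2+C\Gamma\log(mt)\,\mathcal E .$$
Since $\Delta/r\le1$, the first claim follows.

### B.2 Analysis of pruning

Condition on the shuffle and on $U=U_T$, and suppose $\mathcal G$ holds. Let $\Lambda$ be the average of $v_i^*v_i^{*\top}$ over the last $T$ tasks. Then $2\lambda I\preceq\Lambda\preceq8\kappa\lambda I$.

Put $u_i=\|b_i\|^2+\sigma^2$. With Gaussian noise, $h_i$ given $A_i$ is $\mathcal N(0,u_i(A_i^\top A_i)^{-1})$. The diagonal entries of $(A_i^\top A_i)^{-1}$ have law $1/\chi^2_{n+1}$. So for $n\ge4$,
$$\mathbb Eh_ih_i^\top=\frac{u_i}{n-1}I,\qquad\mathbb E\|h_i\|^4\le\frac{3k^2u_i^2}{(n-1)(n-3)} .$$
It follows that $\frac1T\sum v_iv_i^\top=H+\theta I+E$, where $H=Q^\top\Lambda Q$, $\theta$ is a scalar, and $E$ is an average of independent centered matrices. Moreover,
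$$\mathbb E\|E\|_F^2\le\frac C{T^2}\sum_i\frac{ku_i}n\Big(\|v_i^*\|^2+\frac{ku_i}n\Big)\le\frac{Ck}{dT}\big(\kappa\lambda L\,\Delta(U)+N\big).\tag{6}$$
The last step uses $\frac1T\sum_i\|b_i\|^2=\operatorname{tr}(\Lambda(I-S))\le8\kappa\lambda\Delta(U)$.

Let $P'=I-WW^\top$. Since $H\succeq0$ has rank at most $r$, the Hoffman–Wielandt inequality gives $\|P'(H+E)\|_F\le\|E\|_F$. Hence $\|P'H\|_F\le2\|E\|_F$.

Let $P_1$ project onto the range of $H$, and $P_2$ onto its eigenspaces with eigenvalue at least $\lambda$. Then $Q^\top Q\preceq P_1$ and $P_2\preceq H^2/\lambda^2$. At most $2\Delta(U)$ of the $s_j$ are below $1/2$, and $H\succeq2\lambda Q^\top Q$. So $P_1-P_2$ is a projector of rank at most $2\Delta(U)$. Therefore
$$\Delta(\widehat U)=\Delta(U)+\operatorname{tr}(P'Q^\top Q)\le3\Delta(U)+4\|E\|_F^2/\lambda^2 .$$
Combining this with (6) and Section B.1 proves the second claim. ∎

## C Analysis of the regret

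### C.1 Proof of Theorem 3

Take $\omega=0$. Then $\Phi=-\log\det S$, $\beta=\|b\|^2$, and $\mathrm{Reg}_T=\sum_{i\le T}\|b_i\|^2$.

**Initialization.** Let $G$ be a $d\times r$ standard Gaussian matrix and $G_1$ its first $k$ rows. By rotation invariance, the initial $\det S$ has the law of $\det(G_1^\top G_1)/\det(G^\top G)$. By Gram–Schmidt, each determinant is a product of $r$ independent $\chi^2$ variables with between $1$ and $d$ degrees of freedom. Cauchy–Schwarz gives
$$\mathbb E\,e^{\Phi(U_0)/32}\le(Cd)^r .\tag{7}$$
By Jensen's inequality, $\mathbb E\Phi(U_0)\le Cr\log d$.

**(a)** Inequality (2) does not use Assumptions 2. It gives
$$\mathbb E\Phi(U_i)\le\mathbb E\Phi(U_{i-1})-\eta\,\mathbb E\|b_i\|^2+C\eta^2N .$$
In particular $S$ stays nonsingular almost surely. Sum over $i$ and use $\Phi\ge0$.

**(b)** Now $\ker Q$ contains orthonormal vectors $e,e'$, and
$$J\ge\big\|(1+Y,0,0)+(z^\top h,\ \|z\|e^\top h,\ \|z\|e'^\top h)\big\|^2 .$$
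Given $(g,\|h\|)$, the second vector is rotation invariant in $\mathbb R^3$. By Newton's theorem, the mean of $\|\cdot\|^{-1}$ over a sphere with center $x$ and radius $u$ is $1/\max\{\|x\|,u\}$. With Jensen's inequality, this gives
$$\mathbb E\big[J^{-1/32}\mid g,\|h\|\big]\le|1+Y|^{-1/16}.$$
In Lemma A.2, bound $\|v\|^2$ by $2(\|v^*\|^2+\|h\|^2)$. Cauchy–Schwarz, Lemma E.1(b) and Lemma A.1(c) then yield
$$\begin{aligned}
\mathbb E\,e^{(\Phi(U^+)-\Phi(U))/32}&\le\big(\mathbb E|1+Y|^{-1/8}\big)^{1/2}(1+2\eta^2\Xi)^{1/2}\\
&\le e^{-\eta\|b\|^2/16+C\eta^2\Xi}\le e^{-\eta\|b\|^2/32+C\eta^2N}.
\end{aligned}$$
Thus $\exp\big(\frac1{32}(\Phi(U_T)+\eta\,\mathrm{Reg}_T)-C\eta^2NT\big)$ is a nonnegative supermartingale. By (7) and the maximal inequality, it stays below $(Cd)^r/\delta$ with probability at least $1-\delta$. Taking logarithms and using $\Phi\ge0$ finishes the proof. ∎

### C.2 The lower bound in Remark 5

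Draw independent uniform unit vectors $u_1,\dots,u_r\in\mathbb R^d$, and let $U^*$ span them. Present each regression vector $Bu_j$ without noise for $q=\lfloor d/(2m)\rfloor+1$ consecutive rounds.

Before any of these rounds, at most $d/2$ measurements of $u_j$ have been seen. The orthogonal complement of the corresponding inputs has dimension $p\ge d/2$. Given the data, the component of $u_j$ in that complement is rotation invariant there. Its mean squared norm is $p/d$.

Any $k$-dimensional subspace chosen from the data therefore misses at least $(p-k)/d\ge1/4$ of $\|u_j\|^2$ in expectation. The expected regret is at least $B^2rq/4\ge B^2r(1+d/m)/12$. ∎

## D Analysis of width $k=r$: proof of Theorem 4

In this section, $C'$ and $C_2$ may depend on $(d,m,r,\eta)$. Put $D=\det Q$, so that $s_r^r\le D^2\le s_r$.

**One step.** Consider a task $v^*=\sqrt{\tau/\eta}\,w$, with $\|w\|=1$ and $\tau\le\eta$. Let $\bar g,\bar h$ be the values of $g,h$ for the task $w$, and put $\bar\gamma=U^{*\top}\bar g$. Without noise, $g$ and $v$ are linear in $v^*$. By (5),
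$$|D^+|\le|D+\tau\Psi|,\qquad\Psi=D\,w^\top\bar\gamma+\bar h^\top\operatorname{adj}(Q)\,\bar\gamma .\tag{8}$$

By (4) and Lemma A.1(b), $\bar g$ and $\bar h$ are independent. With $\pi=w^\top(I-S)w\in[0,1]$,
$$\mathbb E\,w^\top\bar\gamma=\pi,\qquad\mathbb E\bar h=0,\qquad\mathbb E\bar h\bar h^\top=\frac{\pi}{n-1}I .$$
Let $h_0$ have law $\mathcal N(0,(A^\top A)^{-1})$ given $A$, and let $V=\chi^2_{nd}(1+\|h_0\|)$ with independent factors. Then $\|\bar g\|(1+\|\bar h\|)$ is stochastically dominated by $V$. The law of $V$ does not depend on $U$, and $\mathbb EV^2<\infty$. In particular $\mathbb E\Psi=\pi D$ and $\mathbb E\Psi^2\le C'$.

**Probes.** Suppose $0<s_r\le1/2$. A *probe* is the task in which $w$ is an eigenvector for $s_r$ and $\tau=Ks_r$, where $K=128n$. Write $D+\tau\Psi=D(1+\zeta)$, so that
$$\zeta=\tau\,(w^\top\bar\gamma+\bar h^\top Q^{-1}\bar\gamma).$$
Since $\|Q^{-1}\bar\gamma\|^2\ge(w^\top\bar\gamma)^2/s_r$,
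$$0\le\mathbb E\zeta\le\tau,\qquad\mathbb E\zeta^2\ge\frac{\tau^2(1-s_r)^3}{(n-1)s_r}\ge16\tau .$$
Also $|\zeta|$ is stochastically dominated by $K\sqrt{s_r}\,V$. Hence $\mathbb E\zeta^2\le C'\tau$. By dominated convergence, $\mathbb E\min\{|\zeta|^3,\zeta^2\}=o(\tau)$ as $s_r\to0$, uniformly in $U$.

For $\delta\ge0$, let $f(D)=(D^2+\delta^2)^{1/4}$. If $|D|>3\delta$, then $\phi=D^2/(D^2+\delta^2)$ lies in $[0.9,1]$. On this interval $\phi/4-3\phi^2/8\le-1/16$. Taylor's theorem gives, for all real $\zeta$,
$$\frac{f(D(1+\zeta))}{f(D)}=(1+2\phi\zeta+\phi\zeta^2)^{1/4}\le1+\frac\phi2\zeta-\frac{\zeta^2}{16}+C\min\{|\zeta|^3,\zeta^2\}.$$
So there is $s_*\in(0,1/2]$, independent of $\delta$ and with $Ks_*\le\eta$, such that a probe satisfies
$$\mathbb Ef(D^+)\le(1-\tau/4)f(D)\qquad\text{whenever }s_r\le s_*\text{ and }|D|>3\delta .\tag{9}$$

Call $\{D^2\le s_*^r\}$ the *trap*. Inside it, $s_r\le s_*$ and $\Delta\ge1/2$. Outside it, $f\ge f_*:=s_*^{r/4}$.

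**(a)** Take $\delta=0$. The stream issues probes until the iterate is first outside the trap, and zero tasks afterward. By (9), $f$ is a nonnegative supermartingale. Since $r<d$, the event $0<f(D_0)\le f_*/2$ has positive probability. Given this event, the iterate never leaves the trap with probability at least $1/2$.

A probe adds $\tau(1-s_r)/\eta\ge\tau/(2\eta)$ to the regret. It therefore suffices to show that $\sum_i\tau_i=\infty$ on almost every such trapped path.

Take $\omega=0$ in Lemma A.2, so that $J=(1+\zeta)^2$. Given $A$, $\zeta$ is a Gaussian polynomial of degree at most three with nonnegative mean. Lemma E.1(b) gives
$$\mathbb E\Phi(U^+)\le\Phi(U)+C\,\mathbb E\zeta^2+C'\tau^2\le\Phi(U)+C'\tau .$$
By Lemma E.3, $\Phi$ has a finite limit almost surely on $\{\sum_i\tau_i<\infty\}$. On a trapped path, however, $\sum_i\tau_i<\infty$ forces $s_r\to0$, and hence $\Phi\to\infty$. This proves (a).

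**(b)** A *background task* is $\sqrt{2r\lambda}$ times a uniformly chosen standard basis vector of $\mathbb R^r$. It has $\tau=2r\eta\lambda$, and its norm is at most $1$ for small $\lambda$. For any $\delta^2\ge\lambda$, (8) and the bound $(1+x)^{1/4}\le1+x/4$ give
$$\mathbb Ef(D^+)\le f(D)\Big(1+\frac{2\tau\,\mathbb E[D\Psi]+\tau^2\,\mathbb E\Psi^2}{4(D^2+\delta^2)}\Big)\le(1+C_2\lambda)f(D),$$
where $C_2\ge1$ does not depend on $\delta$. Set $\delta^2=C_2\lambda$.

In each round, the stream issues a background task with probability $1/2$. This ensures Assumptions 2. Otherwise it issues a probe if the iterate is in the trap and $|D|>3\delta$, and the zero task if not.

Inside the trap there are two cases.

- If $|D|>3\delta$, the probe has $\tau/4\ge KD^2/4\ge C_2\lambda$. By (9), $\mathbb Ef(D^+)\le f(D)$ overall.
- If $|D|\le3\delta$, then $\mathbb Ef(D^+)\le f(D)+C_2\lambda(10\delta^2)^{1/4}\le f(D)+C'\lambda^{5/4}$.

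Start from $D_0=0$ and stop at the first exit from the trap. Markov's inequality gives
$$\mathbb P(\text{exit by round }T)\le\frac{(C_2\lambda)^{1/4}+C'\lambda^{5/4}T}{f_*}.$$
For $c'$ small enough, this is at most $1/2$ when $\lambda\le c'$ and $T\le c'\lambda^{-5/4}$. Hence $\mathbb E\Delta(U_T)\ge1/4$. ∎

## E Technical Lemmas

**Lemma E.1.** *Let $p$ be a polynomial of degree at most three in a Gaussian vector.*

*(a) If $\mathbb Ep^2>0$, then $\mathbb E\log p^2\ge\log\mathbb Ep^2-C$.*

*(b) If $\mathbb Ep\ge0$, then*
$$\mathbb E|1+p|^{-1/8}\le1-\tfrac18\mathbb Ep+C\,\mathbb Ep^2,\qquad \mathbb E\log|1+p|\ge\mathbb Ep-C\,\mathbb Ep^2 .$$

*Proof.* We use two known facts about such polynomials when $\mathbb Ep^2>0$. The Carbery–Wright inequality [16, Theorem 8] states that $\mathbb P\big(|p|\le x\sqrt{\mathbb Ep^2}\big)\le Cx^{1/3}$ for all $x>0$. Gaussian hypercontractivity [17, Theorem 5.10] states that $\mathbb Ep^4\le9^3(\mathbb Ep^2)^2$.

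Integrating the first bound gives (a).

For (b), note that $\mathbb E(1+p)^2\ge1$. The first bound, applied to $1+p$, gives $\mathbb E|1+p|^{-1/4}\le C$. Pointwise,
$$|1+p|^{-1/8}\le1-p/8+Cp^2+|1+p|^{-1/8}\,\mathbf 1\{|p|>1/2\}.$$
By Cauchy–Schwarz, the last term has mean at most $C(16\,\mathbb Ep^4)^{1/2}\le C\,\mathbb Ep^2$. This proves the first inequality. The second follows from $-\frac18\log x\le x^{-1/8}-1$. ∎

**Lemma E.2** (Matrix Chernoff bound without replacement; a case of [18, Theorem 2.2]). *Draw $T$ matrices uniformly without replacement from a finite list of positive semidefinite $r\times r$ matrices of norm at most $B^2$. Let $\nu$ be the smallest eigenvalue of the expectation of their sum. Then the sum has smallest eigenvalue at most $\nu/2$ with probability at most $re^{-\nu/(8B^2)}$.*

**Lemma E.3** (Robbins and Siegmund [19]). *Let $Z_i,\tau_i$ be finite, nonnegative and adapted, with $\mathbb E[Z_{i+1}\mid\mathcal F_i]\le Z_i+\tau_i$. Then $Z_i$ has a finite limit almost surely on $\{\sum_i\tau_i<\infty\}$.*
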